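# Mapping Network States using Probes: Additive Error log n − log log n, with Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GraphStateInf problem asks for all the failed nodes of a network, given a sample of them, when failures are triggered by one of $n$ possible seeds. Solutions are ranked by a Minimum Description Length (MDL) cost. Adhikari, Rangudu, Prakash and Vullikanti showed how to come within an additive $\log n$ of the optimum. We give a deterministic algorithm that, for every constant $c$ and all large $n$, comes within $\log n-\log\log n-c$ in polynomial time. For general failure probabilities, we also prove matching conditional lower bounds. Under the randomized Satisfiability Hypothesis, the coefficient of $\log\log n$ cannot be increased. If planted clique detection on $\nu$ vertices needs randomized time $\nu^{\Omega(\log\nu)}$, then $c$ cannot be replaced by any function tending to infinity.

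## 1 Introduction

After a storm or a blackout, the operator of a network hears about only some of the failures. Since failures with a common cause are correlated, the reported ones carry information about the rest. Adhikari et al. [1] formalized this inference task as GraphStateInf. Their main theorem states that their algorithm, GraphMap, finds a failure set whose MDL cost is within $\log n$ of the minimum, where $n$ is the number of seeds.

A closely related task is finding the most probable state in a mixture of $n$ product distributions. There, Conaty, Mauá and de Campos [7] obtain approximation ratio $n$ and show that ratio $n^{1-\varepsilon}$ is NP-hard. In bits, this leaves open everything between $(1-\varepsilon)\log n$ and $\log n$. To our knowledge, $\log n$ is the best polynomial-time guarantee previously known for either problem. How much of it can be saved?

Our contributions are as follows.

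1. We present BlendMap, which for any integer $1\le t\le n$ has additive error at most $\log(3n/t)$ and uses $O(4^t n|V|\log|V|)$ arithmetic operations, where $V$ is the node set. For any constant $c$ and large $n$, this gives error $\log n-\log\log n-c$ in polynomial time. It also improves the ratio in [7] from $n$ to $O(n/\log n)$.

2. We prove that, under the randomized Satisfiability Hypothesis, no polynomial-time algorithm for GraphStateInf has error $\log n-(1+\varepsilon)\log\log n$. Under the Strongish Planted Clique Hypothesis, in the form stated in Section 4.1, even $\log n-\log\log n-\omega(1)$ is impossible. The exponent of the running time must then grow as $2^c$, as it does for BlendMap. These bounds concern general failure probabilities, not only those defined by planar distances.

Section 2 recalls the problem, and Section 3 gives the algorithm. Section 4 proves the lower bounds. Sections 5 and 6 contain related work and conclusions.

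## 2 Problem Formulation

We use the formulation of [1]. Logarithms are to base 2, and input numbers are rational.

**2.1 Failure Model.** A seed $s$ is drawn from a distribution $p$ on $V$. Given $s$, each node $v$ fails independently with probability $F(v\mid s)\in[0,1]$. The network enters the problem only through $p$ and $F$. Let $S=\{s:p(s)>0\}$ and $n=|S|$.

**2.2 Probes.** Each failure is observed independently with probability $\gamma\in(0,1]$. The observed set is $\mathcal Q$, and $q=|\mathcal Q|$.

**2.3 MDL Cost.** For $I\supseteq\mathcal Q$ with $|I|=q+k$, define (with $0^0=1$)

$$
\psi_s(I)=\binom{q+k}{q}\gamma^{2q}(1-\gamma)^{2k}\,p(s)\prod_{v\in I}F(v\mid s)\prod_{v\notin I}\bigl(1-F(v\mid s)\bigr).\tag{2.1}
$$

For $B\subseteq S$, let $\Psi_B(I)=\sum_{s\in B}\psi_s(I)$, and write $\Psi=\Psi_S$. The MDL cost in equation (2.8) of [1] is exactly

$$
\mathcal L(I)=-\log\Psi(I).
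$$

**2.4 The Formal Problem.**

GraphStateInf: *Given $(V,\mathcal Q,p,F,\gamma)$, find a set $I$ with $\mathcal Q\subseteq I\subseteq V$ that minimizes $\mathcal L(I)$.*

Let $I^*$ be a minimizer. We assume its cost is finite, since otherwise every solution is optimal. The *error* of $I$ is $\mathcal L(I)-\mathcal L(I^*)$. A randomized algorithm must meet its error bound with probability at least $2/3$.

## 3 Proposed Methods

**3.1 Algorithm GraphMap.** GraphMap sorts the nodes once per seed, in order to maximize a single term $\psi_s(I)$. Its bound cannot be improved by a sharper analysis.

To see this, take $V=S\cup\{v_s:s\in S\}$, $\mathcal Q=S$, uniform $p$ and $\gamma=1/2$. Let seed $s$ fail all of $S$ with certainty, fail $v_s$ with probability $\theta$, and fail nothing else. Choose $\theta$ so that $\psi_s(\mathcal Q\cup\{v_s\})=(1+\varepsilon)\psi_s(\mathcal Q)$. GraphMap returns some $\mathcal Q\cup\{v_s\}$, which only one seed explains, whereas all $n$ seeds explain $\mathcal Q$. Its error is at least $\log(n/(1+\varepsilon))$.

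**3.2 Algorithm BlendMap.** We therefore look for sets that several seeds explain together. A sum of terms $\psi_s$ is hard to maximize, but a product of them can still be maximized by sorting. BlendMap splits the seeds into blocks and tries all products of $t$ terms within each block. It is given in Algorithm 1 and analyzed in Theorem 3.1.

**Algorithm 1** BlendMap

**Input:** Instance $(V,\mathcal Q,p,F,\gamma)$ and an integer $1\le t\le n$

**Output:** A failure set $\hat I\supseteq\mathcal Q$

1. Partition $S$ into $g=\lceil n/t\rceil$ nonempty blocks of size at most $t$.
2. For each block $B$ and each multiset $\{s_1,\dots,s_t\}$ of elements of $B$:
   - (a) For each $v\notin\mathcal Q$, compute $x_v=\prod_j F(v\mid s_j)$ and $y_v=\prod_j(1-F(v\mid s_j))$.
   - (b) Sort $V\setminus\mathcal Q$ by non-increasing $x_v/(x_v+y_v)$, reading $0/0$ as $0$.
   - (c) For $k=0,\dots,|V|-q$, let $I_k$ consist of $\mathcal Q$ and the first $k$ nodes. Record $I_k$ as a candidate with score $\Psi_B(I_k)$.
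3. Return a candidate $\hat I$ with the highest score.

**Theorem 3.1.** *The output of BlendMap satisfies*

$$
\mathcal L(\hat I)\le \mathcal L(I^*)+\log\Bigl(g+\frac{n-g}{t}\Bigr)\le\mathcal L(I^*)+\log\frac{3n}{t}.
$$

For $t=1$, the first inequality is the $\log n$ bound of [1].

*Proof.* Let $\sigma$ be the highest score, so that $\Psi(\hat I)\ge\sigma$. We claim that every block $B$ satisfies

$$
\Psi_B(I^*)\le\Bigl(1+\frac{|B|-1}{t}\Bigr)\sigma.\tag{3.2}
$$

Summing (3.2) over the blocks gives the first inequality of the theorem. The second follows from $g\le 2n/t$.

To prove (3.2), we may assume $\Psi_B(I^*)>0$. Define a distribution on $B$ by $\pi_s=\psi_s(I^*)/\Psi_B(I^*)$. Draw $s_1,\dots,s_t$ independently from $\pi$, and let $\rho_s$ be the fraction of draws equal to $s$. Since $\mathbb E\rho_s^2=\pi_s^2+\pi_s(1-\pi_s)/t$,

$$
\mathbb E\sum_{s:\pi_s>0}\frac{\rho_s^2}{\pi_s}\le1+\frac{|B|-1}{t}.
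$$

Fix an outcome for which the sum is at most the right side. By the weighted AM–GM inequality,

$$
\prod_{s:\rho_s>0}\Bigl(\frac{\rho_s}{\pi_s}\Bigr)^{\rho_s}\le\sum_{s:\rho_s>0}\frac{\rho_s^2}{\pi_s}\le1+\frac{|B|-1}{t}.\tag{3.3}
$$

Consider the iteration for this multiset, and let $k=|I^*|-q$. For sets $I\supseteq\mathcal Q$ of size $q+k$, the product $\prod_j\psi_{s_j}(I)$ equals a nonnegative factor independent of $I$, times

$$
\prod_{v\in I\setminus\mathcal Q}x_v\prod_{v\notin I}y_v.
$$

The product is positive at $I^*$, so no node has $x_v=y_v=0$. If $u$ precedes $v$ in the sorted order, then $x_uy_v\ge x_vy_u$. Hence replacing $v\in I$ by $u\notin I$ never decreases the product, and $I_k$ maximizes it. Taking $t$-th roots,

$$
\prod_{s:\rho_s>0}\psi_s(I_k)^{\rho_s}\ge\prod_{s:\rho_s>0}\psi_s(I^*)^{\rho_s}.
$$

A second application of AM–GM gives

$$
\sigma\ge\Psi_B(I_k)\ge\prod_{s:\rho_s>0}\Bigl(\frac{\psi_s(I_k)}{\rho_s}\Bigr)^{\rho_s}\ge\Psi_B(I^*)\prod_{s:\rho_s>0}\Bigl(\frac{\pi_s}{\rho_s}\Bigr)^{\rho_s}.
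$$

Together with (3.3), this proves (3.2). ∎

**Lemma 3.1.** *BlendMap uses $O(4^t n|V|\log|V|)$ arithmetic operations and comparisons, on rationals of polynomial bit length.*

*Proof.* There are at most $2n/t$ blocks, each with at most $\binom{2t-1}{t}\le4^t$ multisets. Steps (a) and (b) take $O(|V|(t+\log|V|))$ operations. Step (c) takes $O(t|V|)$, using prefix products of $F(\cdot\mid s)$ and suffix products of $1-F(\cdot\mid s)$ for each $s\in B$. The scores and sorting keys are built from sums of at most $t$ products of polynomially many factors, so their bit lengths are polynomial. ∎

Setting $t=\lceil 3\cdot2^c\log n\rceil$ gives the following.

**Corollary 3.1.** *For every real constant $c$ and all large $n$, error at most $\log n-\log\log n-c$ is achievable with $O(n^{1+6\cdot2^c}|V|\log|V|)$ operations.*

Negative values of $c$ are useful too. For any fixed $\varepsilon>0$, they give error $\log n-\log\log n+O(1)$ with only a factor $O(n^\varepsilon)$ more operations than GraphMap.

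*Remark.* For a mixture of $n$ product distributions over finite domains, let $\psi_s$ be the weighted components. The product $\prod_j\psi_{s_j}$ can be maximized one coordinate at a time. Use this maximizer as the candidate in step 2. The proof of Theorem 3.1 then gives ratio $3n/t$ for the most probable state, hence $O(n/\log n)$ in polynomial time.

## 4 Lower Bounds

**4.1 Setup.** The Exponential Time Hypothesis was recently refuted (see [14]). We use two hypotheses that, to our knowledge, remain open.

*Randomized Satisfiability Hypothesis (rSH)* [14, 18]. For every $\varepsilon>0$, no bounded-error randomized algorithm decides 3SAT on formulas of size $N$ in time $2^{O(N^{1-\varepsilon})}$.

*Strongish Planted Clique Hypothesis (SPCH)* [13]. We read its $\nu^{\Omega(\log\nu)}$ time bound as follows. There are constants $\xi\in(0,1/2)$ and $\alpha>0$ such that no randomized algorithm running in time $O(\nu^{\alpha\log\nu})$ distinguishes $G(\nu,1/2)$ from $G(\nu,1/2)$ with a planted $\lceil\nu^\xi\rceil$-clique, with success probability $2/3$ in both cases.

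**Theorem 4.1.** *Assume rSH and fix $\varepsilon>0$. No randomized polynomial-time algorithm for GraphStateInf has error at most $\log n-(1+\varepsilon)\log\log n$ for all large $n$.*

**Theorem 4.2.** *Assume SPCH. There is a constant $a>0$ with the following property for all constants $c\ge10$ and $b\ge1$. If a randomized algorithm runs in time $O(M^b)$ on inputs of length $M$ and has error at most $\log n-\log\log n-c$ for all large $n$, then $b\ge a2^c$. In particular, error $\log n-\log\log n-\omega(1)$ is not achievable in randomized polynomial time.*

Both proofs pass through one graph problem. Call a graph *$(r,\beta)$-dense* if every set of $2r$ vertices spans at least $\beta\binom{2r}{2}$ edges. The problem is to distinguish such graphs from graphs with an independent set of size $6r$. Throughout, $\beta\in(0,1)$ is a constant and $r$ is sufficiently large. Put

$$
h=\lceil(4/\beta)\ln r\rceil,\qquad \ell=\lceil h\log(r^4+1)\rceil+2,\qquad K=\binom{6r}{\ell}.
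$$

Then $\ell=O(\log^2r)$, and

$$
K\ge2^\ell\binom{3r}{\ell}\ge4(r^4+1)^h\binom{3r}{\ell}\ge4r^4.\tag{4.4}
$$

**4.2 Network Creation.** An independent set of size $6r$ contains $K$ independent $\ell$-sets. In a dense graph, even $r^4$ vertices cannot hold that many. The proof uses the method of Kleitman and Winston [11].

**Lemma 4.1.** *In an $(r,\beta)$-dense graph $\Gamma$, every set $U$ of at most $r^4$ vertices contains at most $K/4$ independent $\ell$-sets.*

*Proof.* By averaging over subsets of size $2r$, every set $Y$ with $|Y|\ge2r$ has edge density at least $\beta$. So a vertex of maximum degree in $\Gamma[Y]$ has a closed neighborhood of size at least $\beta|Y|$ in $Y$.

Given an independent set $X\subseteq U$, start with $Y=U$ and $P=\emptyset$. While $|Y|\ge2r$, take a vertex $u$ of maximum degree in $\Gamma[Y]$, breaking ties by a fixed order.

- If $u\notin X$, delete $u$ from $Y$.
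- If $u\in X$, add $u$ to $P$ and delete its closed neighborhood from $Y$.

At all times $X\subseteq P\cup Y$. Each addition to $P$ multiplies $|Y|$ by at most $1-\beta$, and $r^4e^{-\beta h}\le1$. Hence $|P|\le h$, and at the end $|P\cup Y|\le h+2r\le3r$.

Rerunning the procedure with the final $P$ in place of $X$ makes the same decisions, so $P$ determines the final $Y$. There are at most $(r^4+1)^h$ choices for $P$, and each accounts for at most $\binom{3r}{\ell}$ independent $\ell$-sets. Now apply (4.4). ∎

**Lemma 4.2.** *Fix an integer $C\ge1$ and put $\tau=180Cr^2$. Let $\Gamma$ have $\nu$ vertices, where $6r\le\nu\le2^{Cr}$, and let $n$ be an integer with $r\log^3r\le\log n\le r^2$. In randomized time $n^{O(1)}$, one can build a GraphStateInf instance with $n$ seeds and $|V|\le2n+1$, and a rational $\Lambda>0$, such that with probability $1-o(1)$:*

*(i) if $\Gamma$ has an independent set of size $6r$, then $\Psi(I^*)\ge\Lambda n/2$;*

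*(ii) if $\Gamma$ is $(r,\beta)$-dense, then $\Psi(I^*)\le\Lambda\tau$.*

*Proof.* **The instance.** Let $W$ be the family of independent $\ell$-sets of $\Gamma$. Both $|W|$ and $K$ are at most $\nu^\ell\le2^{Cr\ell}\le n$. Take a set $S$ of $n$ new nodes and one further node $v_0$. Put

$$
\mathcal Q=S\cup\{v_0\},\qquad V=\mathcal Q\cup W,\qquad\gamma=\tfrac12,\qquad\theta=\frac{4K}{q+5K},
$$

and let $p$ be uniform on $S$. Note that $q=n+1\ge K$.

For each $s\in S$, form a set $U_s$ by omitting each vertex of $\Gamma$ with probability $1/(60r)$, all choices being independent. Let $W_s=\{X\in W:X\subseteq U_s\}$, and define

$$
F(v\mid s)=
\begin{cases}
1 & v\in S,\\
(1-\theta)^{|W|-|W_s|} & v=v_0,\\
\theta & v\in W_s,\\
0 & v\in W\setminus W_s.
\end{cases}
$$

The values for $s\notin S$ are irrelevant. The construction takes time $n^{O(1)}$.

**The cost.** Let $T\subseteq W$ have size $k$. The product over nodes in (2.1), for $I=\mathcal Q\cup T$, is $\theta^k(1-\theta)^{|W|-k}$ if $T\subseteq W_s$, and zero otherwise. Let $\mu(T)$ be the number of seeds with $T\subseteq W_s$. Since $\theta/(4(1-\theta))=K/(q+K)$,

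$$
\Psi(\mathcal Q\cup T)=w(k)\,\mu(T),\qquad 
w(k)=\frac{(1-\theta)^{|W|}}{4^qn}\binom{q+k}{q}\Bigl(\frac{K}{q+K}\Bigr)^k.
$$

Set $\Lambda=w(K)$. The ratio

$$
\frac{w(k)}{w(k-1)}=\frac{Kq/k+K}{q+K}
$$

is at least $1$ exactly when $k\le K$. Thus $w(k)\le\Lambda$ for all $k$. For $k\le K/2$, the ratio is at least $(2q+K)/(q+K)\ge3/2$. By (4.4) and $n\le2^{r^2}$,

$$
w(k)\le(2/3)^{K/4-1}\Lambda\le\Lambda/n\qquad\text{for }k\le K/4.\tag{4.5}
$$

**Case (i).** Let $T$ consist of the $K$ subsets of size $\ell$ of a fixed independent $6r$-set. Each $U_s$ contains that set with probability at least $9/10$. By a Chernoff bound, $\mu(T)\ge n/2$ with probability $1-o(1)$.

**Case (ii).** The probability that some $\tau$ of the sets $U_s$ share $r^4$ vertices is at most

$$
n^\tau\nu^{r^4}e^{-\tau r^3/60}\le\exp\Bigl(\tau r^2+\frac{\tau r^3}{180}-\frac{\tau r^3}{60}\Bigr)=o(1).
$$

Suppose this event does not occur, and consider any $T\subseteq W$. If $|T|\le K/4$, then (4.5) gives $\Psi(\mathcal Q\cup T)\le\Lambda$. If $|T|>K/4$, then by Lemma 4.1 the members of $T$ cover more than $r^4$ vertices. These vertices lie in $U_s$ for every seed counted by $\mu(T)$. Hence $\mu(T)<\tau$, and $\Psi(\mathcal Q\cup T)\le\Lambda\tau$. ∎

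An algorithm with error below $\log(n/(2\tau))$ therefore distinguishes the two cases. Run it twice, and accept if either output has $\Psi(I)>\Lambda\tau$. This accepts with probability at least $8/9-o(1)$ in case (i), and with probability $o(1)$ in case (ii).

**4.3 Dense Graphs from Formulas.** The next reduction keeps $r^2$, and hence $\tau$, linear in the number of vertices of its input. This is what yields the sharp coefficient of $\log\log n$.

**Lemma 4.3.** *For every $\delta\in(0,1/3)$ there is an integer $C$ with the following property. Let $H$ be a graph on $d$ vertices, where $d$ is a large multiple of $3$, and put $r=\lceil\sqrt d\rceil$. In randomized time $2^{O(r)}$, one can build a graph $\Gamma$ with $6r\le\nu\le2^{Cr}$ vertices such that with probability $1-o(1)$:*

*(i) if $H$ has an independent set of size $d/3$, then $\Gamma$ has one of size $6r$;*

*(ii) if all independent sets of $H$ have size at most $(1/3-\delta)d$, then $\Gamma$ is $(r,\delta/8)$-dense.*

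*Proof.* Put

$$
\eta=\delta/2,\qquad\lambda=1-\frac{\lceil2/\eta\rceil}{r},\qquad\nu=\lceil12r\lambda^{-2d/3}\rceil.
$$

Then $\nu\le18r\lambda^{-2d/3}=2^{O(r)}$ and $\lambda^{\eta r}\le e^{-2}$. Form sets $A_1,\dots,A_\nu$ by omitting each vertex of $H$ from each set independently with probability $\lambda$. Join distinct indices $i,j$ in $\Gamma$ if some edge of $H$ has one end in $A_i$ and the other in $A_j$.

**Case (i).** Each $A_i$ lies inside a fixed independent set of size $d/3$ with probability $\lambda^{2d/3}$. Such indices are pairwise nonadjacent, and their expected number is at least $12r$. A Chernoff bound gives the claim.

**Case (ii).** Call a graph on $r$ vertices *sparse* if all its closed neighborhoods have size at most $\eta r$. Fix a set $R$ of $r$ indices. We bound the probability that $\Gamma[R]$ is sparse.

For each vertex $x$ of $H$, let $P_x=\{i\in R:x\in A_i\}$. These random sets are mutually independent. Fix a sparse graph $J$ on $R$ and an independent set $Z$ of $H$. Let $\mathcal E(J,Z)$ be the event that $\Gamma[R]=J$ and that $Z$ is a maximal independent subset of $\{x:P_x\ne\emptyset\}$. If $\Gamma[R]$ is sparse, at least one such event occurs.

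Condition on the sets $P_z$ for $z\in Z$. We may assume they are nonempty, since otherwise $\mathcal E(J,Z)$ fails. Consider a vertex $x\notin Z$.

- If $x$ has no neighbor in $Z$, the event forces $P_x=\emptyset$, by maximality.
- Otherwise, take the first neighbor $z\in Z$ of $x$ and the least $i\in P_z$. Every $j\in P_x$ equals $i$ or is adjacent to $i$ in $\Gamma$. So the event forces $P_x$ to lie in the closed neighborhood of $i$ in $J$.

Either way, $P_x$ must avoid a set of at least $(1-\eta)r$ indices that is fixed by $J$, $Z$ and the conditioning. There are at least $(2/3+\delta)d$ vertices outside $Z$, so

$$
\Pr[\mathcal E(J,Z)]\le\lambda^{(1-\eta)(2/3+\delta)rd}\le\lambda^{(2/3+\eta)rd}.
$$

There are at most $2^{\binom r2}2^d\le4^d$ pairs $(J,Z)$. The number of sets $R$ is at most $(e\nu/r)^r\le(18e)^r\lambda^{-2rd/3}$. Hence the probability that any $\Gamma[R]$ is sparse is at most

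$$
(18e)^r4^d\lambda^{\eta rd}\le(18e)^r(4/e^2)^d=o(1).
$$

If none is sparse, every set of at least $r$ vertices contains a vertex with more than $\eta r-1$ neighbors in that set. Starting from any $2r$ vertices, remove such a vertex $r$ times. This exhibits at least

$$
r(\eta r-1)\ge\frac{\eta r^2}{2}\ge\frac{\delta}{8}\binom{2r}{2}
$$

distinct edges, as required. ∎

**4.4 Proofs of the Theorems.**

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1$. Dinur's PCP theorem [8] maps, in polynomial time, a 3CNF formula of size $N$ to one with $m\le N(\log N)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fixed positive fraction of the output clauses. By repeating the whole formula, we may assume $m\ge N$.

Apply the standard reduction to independent set [10]. Create a triangle of literal occurrences for each clause, repeating literals in short clauses, and join contradictory occurrences. The resulting graph $H$ has $d=3m$ vertices. For a fixed $\delta>0$, it falls under case (i) of Lemma 4.3 if the formula is satisfiable, and under case (ii) otherwise.

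Apply Lemma 4.3, and then Lemma 4.2 with $\beta=\delta/8$ and

$$
\log n=\bigl\lceil d^{1/(1+\varepsilon/2)}\bigr\rceil.
$$

The exponent lies in $[2/3,\,1-\varepsilon/3]$, so $r\log^3r\le\log n\le r^2$ for large $d$. Since $\tau=O(d)$, we also have $(\log n)^{1+\varepsilon}>2\tau$ for large $d$.

An algorithm as in the theorem would thus have error below $\log(n/(2\tau))$. It would decide the formula with bounded error in time

$$
n^{O(1)}=2^{O(d^{1-\varepsilon/3})}\le2^{O(N^{1-\varepsilon/4})},
$$

contradicting rSH. ∎

*Proof of Theorem 4.2.* Let $\Gamma$ be the complement of a planted clique input on $\nu$ vertices, and put $r=\lceil10\log\nu\rceil$. In the planted case, $\Gamma$ has an independent set of size $6r$ for large $\nu$. In the other case, Hoeffding's inequality and a union bound show that $\Gamma$ fails to be $(r,1/4)$-dense with probability at most

$$
\nu^{2r}e^{-\binom{2r}{2}/8}\le e^{r^2/5-r(2r-1)/8}=o(1).
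$$

Apply Lemma 4.2 with $\beta=1/4$, $C=1$ and $\log n=\lceil361r^2/2^c\rceil$. This value is admissible for fixed $c\ge10$ and large $\nu$. Since $2^c\log n>360r^2=2\tau$, the algorithm detects the planted clique. The total time is

$$
n^{O(b)}=\nu^{O(b2^{-c}\log\nu)},
$$

with absolute implied constants for large $\nu$. SPCH therefore forces $b2^{-c}\ge a$, for some $a>0$ depending only on $\alpha$.

Finally, an algorithm with error $\log n-\log\log n-\omega(1)$ meets the error bound for every fixed $c$. No fixed exponent $b$ can then suffice. ∎

## 5 Related Work

Our work draws on failure inference, optimization over mixtures, and hardness of approximation. We discuss these in turn.

The problem and the per-seed sorting step come from Adhikari et al. [1], whose failure model follows Agarwal et al. [2]. Rodríguez et al. [17] later studied connectivity queries, using a greedy algorithm for a different MDL cost.

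Mixtures of product distributions are sum-product networks of height two, and the closest results are those of Conaty et al. [7]. We improve their upper bound for this class. Our lower bounds use the binomial factor in (2.1), and we do not claim them for sum-product networks. The ingredients of BlendMap are classical. Partitioning into blocks of logarithmic size is a standard device for independent set and related problems [9]. Our second use of AM–GM is the variational bound behind the EM algorithm [15]. The sampling estimate leading to (3.3) is a known bound on the divergence of an empirical distribution; see Paninski [16].

Lemma 4.3 uses a variant of the randomized graph product of Berman and Schnitger [4]. Encoding about $\sqrt d$ variables per vertex is the birthday repetition idea of Aaronson, Impagliazzo and Moshkovitz [3]. It was applied to dense subgraphs by Braverman et al. [5] and Manurangsi [12], and Chalermsook et al. [6] analyze a subsampled version of the latter construction. Lemma 4.3 gives a gap of the kind obtained in [5], with the additional property $r\log\nu=O(d)$ that we need. Manurangsi, Rubinstein and Schramm [13] introduced SPCH and derived hardness for dense subgraphs and subhypergraphs from it. Our union bound over induced graphs, and our use of small independent sets as nodes, are close to their techniques.

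## 6 Conclusions

Combining logarithmically many seeds at a time improves the additive guarantee for GraphStateInf from $\log n$ to $\log n-\log\log n-c$, for every constant $c$ and large $n$. Under rSH, both leading terms are optimal for polynomial time. Under SPCH, no further saving that tends to infinity is possible. Our results are worst-case bounds, and we have not evaluated BlendMap on data. The hard instances use many probes and non-geometric failure probabilities. It remains open how much better one can do when $F$ is a function of distance in the plane.
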